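# ON THE KERNELS FOR WHICH THE KERNEL REGRESSION ESTIMATE IS CONSISTENT ALMOST EVERYWHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a kernel $K$ on $R^d$ universal if the kernel regression estimate converges in probability at almost every point, for every distribution of $(X,Y)$ with $E|Y|<\infty$, whenever $h\to0$ and $nh^d\to\infty$. We consider bounded nonnegative kernels which are bounded away from zero near the origin and satisfy mild conditions on their tails and jumps. Such a kernel is shown to be universal if and only if it obeys a maximum principle: every positive combination of its translates and dilates is bounded by a fixed multiple of its largest value at the centers. Otherwise the estimate can diverge even for noiseless binary responses. It follows that every nonnegative Dini continuous kernel with compact support and $K(0)>0$ is universal, whatever its shape, and that Dini's condition is sharp. The principle also gives distribution-free pointwise consistency, for a suitable kernel, in every complete separable metric space of finite Hausdorff dimension.

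*Key words and phrases:* Regression function, kernel estimate, distribution-free consistency, differentiation of measures, maximum principle, Dini condition, metric spaces.

## 1. Introduction

Consider independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a random pair $(X,Y)$ in $R^d\times R$, where $E|Y|<\infty$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. The Nadaraya–Watson estimate with kernel $K$ and bandwidth $h=h(n)$ is

$$\hat m(x)=\sum_{i=1}^nY_iK_i\Big/\sum_{i=1}^nK_i,\qquad K_i=K\Big(\frac{x-X_i}{h}\Big),\tag{1.1}$$

with the convention $0/0=0$.

For the integrated error, the shape of $K$ hardly matters (Devroye and Wagner (1980), Devroye and Krzyżak (1989)). The pointwise theory is much narrower. Devroye (1981) proved that $E|\hat m(x)-m(x)|^p\to0$ for almost all $(\mu)$ $x$, for every $\mu$, if $E|Y|^p<\infty$ and $K$ lies between two positive multiples of the indicator of one ball. Greblicki *et al.* (1984) obtained pointwise consistency when

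$$c_1H(\|u\|)\le K(u)\le c_2H(\|u\|),\qquad H\text{ nonincreasing},\qquad t^dH(t)\to0.\tag{1.2}$$

Both results rest on Besicovitch's covering theorem for balls. Pawlak (1991) built distribution-free expansions and a central limit theorem on them. In his Remark 1 he pointed to the difficulty of carrying Devroye's theorem over to other kernels without assuming a density.

In this paper we determine which kernels can be used. Under conditions (2.3)–(2.5) below, distribution-free pointwise consistency is equivalent to a maximum principle for finite sums of kernels. The principle involves neither a measure nor a limit. For compactly supported kernels satisfying these conditions, it is also necessary and sufficient for Devroye's theorem.

The criterion shows that smoothness can take the place of monotonicity. For instance, every nonnegative Hölder kernel with compact support and $K(0)>0$ works, even if its support is disconnected. Continuity alone is not enough. Since the sufficiency proof for convergence in probability does not depend on covering by balls, it also applies in metric spaces where Besicovitch's differentiation theorem is false.

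## 2. Preliminaries

Let $\|\cdot\|$ be any norm on $R^d$, let $S_{x,h}$ be the closed ball with center $x$ and radius $h$, and let $\lambda$ be Lebesgue measure. The letters $c,C$ denote positive constants which may change from line to line. The bandwidth conditions are

$$h(n)\to0,\tag{2.1}$$

$$nh^d(n)\to\infty.\tag{2.2}$$

The kernel is a Borel function such that, for some $b,r,k^*>0$,

$$bI_{\{\|u\|\le r\}}\le K(u)\le k^*.\tag{2.3}$$

Put $V(t)=\int_{\|v\|\le t}K(v)\,dv$, and let $\Phi(u)=\prod_{j=1}^d(1+|u^{(j)}|)^{-1-\kappa}$ for some $\kappa>0$. Our tail condition is

$$\text{either}\quad\lim_{\|u\|\to\infty}\|u\|^dK(u)/V(\|u\|)=0,\quad\text{or}\quad K\le C\Phi.\tag{2.4}$$

It holds in particular if $\|u\|^dK(u)\to0$. For necessity only, we assume that

$$K\text{ is upper semicontinuous, and each set }\{K>t\}\text{ lies in the closure of its interior.}\tag{2.5}$$

Continuous kernels satisfy (2.5). So does the indicator of any set which is the closure of its interior.

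Several arguments work in a complete separable metric space $(\Omega,\varrho)$. There we take weights $k_h(x,y)$ which are jointly Borel in $(h,x,y)$ and satisfy

$$bI_{\{\varrho(x,y)\le rh\}}\le k_h(x,y)\le k^*,\tag{2.6}$$

and we put $K_i=k_h(x,X_i)$ in (1.1). In $R^d$, always $k_h(x,y)=K((x-y)/h)$. For a finite measure $\nu$ and $f\in L^1(\mu)$ write

$$k_h\nu(x)=\int k_h(x,y)\,\nu(dy),\qquad T_hf(x)=\frac{\int k_h(x,y)f(y)\,\mu(dy)}{k_h\mu(x)}.$$

The denominator is positive on the support of $\mu$. We say that the kernel *differentiates* $\mu$ if, for every $f\in L^1(\mu)$, $T_hf(x)\to f(x)$ as $h\to0$ for almost all $(\mu)$ $x$.

A *kernel sum* with *centers* $x_1,\ldots,x_N$ is a function

$$F(z)=\sum_{i=1}^Nc_ik_{h_i}(x_i,z),\qquad c_i>0,\quad h_i>0.$$

Each term has its own bandwidth, and centers may repeat. Let $\beta\in[1,\infty]$ be the least constant such that, for all kernel sums,

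$$\sup_zF(z)\le\beta\max_{1\le i\le N}F(x_i).\tag{2.7}$$

The kernel satisfies the *maximum principle* if $\beta<\infty$.

LEMMA 2.1. *Let $A=(a_{ij})$ be a square matrix with nonnegative entries and positive diagonal, and let $q$ be a nonnegative vector. There is a nonnegative vector $w$ such that $(Aw)_i\ge q_i$ for all $i$, with equality whenever $w_i>0$.*

PROOF. The continuous map with coordinates $(q_i-\sum_{j\ne i}a_{ij}w_j)_+/a_{ii}$ sends the box $\prod_i[0,q_i/a_{ii}]$ into itself. By Brouwer's theorem it has a fixed point, which is the required vector. ∎

LEMMA 2.2. *Assume (2.1), (2.6) and $E|Y|<\infty$. If the kernel differentiates $\mu$ and $nk_h\mu(x)\to\infty$ a.e. $(\mu)$, then $\hat m(x)\to m(x)$ in probability for almost all $(\mu)$ $x$.*

PROOF. Put $L=nk_h\mu(x)$. For an integer $M$ let $Y'=YI_{\{|Y|\le M\}}$ and $Y''=Y-Y'$. The variable $\sum K_i/L$ has mean $1$ and variance at most $k^*/L$. The variable $\sum Y_i'K_i/L$ has variance at most $M^2k^*/L$, and its mean tends to $E\{Y'\mid X=x\}$. Finally,

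$$\limsup_nE\Big|\sum Y_i''K_i/L\Big|\le E\{|Y''|\mid X=x\}.$$

These statements hold for all $M$ outside one null set. Let $M\to\infty$. ∎

In $R^d$ put $D_h(x)=h^{-d}\mu(S_{x,rh})$. It is known (Devroye (1981)) that

$$\inf_{0<h\le1}D_h(x)>0\qquad\text{a.e. }(\mu).\tag{2.8}$$

The next lemma compares balls of different radii without any doubling assumption on $\mu$.

LEMMA 2.3. *For every finite measure $\nu$ on $R^d$ and every $R\ge r$,*

$$\sup_{0<h\le1}\frac{\nu(S_{x,Rh})}{h^d(1+D_h(x))^2}<\infty\qquad\text{a.e. }(\mu).$$

PROOF. Fix $t>0$. For $j\ge0$ let $E_j$ consist of the points $x$ for which some $h\le1$ satisfies

$$2^j\le1+D_h(x)<2^{j+1},\qquad\nu(S_{x,Rh})>t4^jh^d.$$

By Besicovitch's covering theorem, $E_j$ is covered by countably many of the corresponding balls $S_{x_i,rh_i}$, with bounded overlap. Each point $y$ of the $i$-th ball satisfies $\nu(S_{y,2Rh_i})>t4^jh_i^d$. The Hardy–Littlewood inequality therefore bounds the Lebesgue measure of their union by $C/(t4^j)$. Hence

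$$\sum_i\mu(S_{x_i,rh_i})\le2^{j+1}\sum_ih_i^d\le C2^{-j}/t.$$

Summing over $j$, we see that the supremum exceeds $t$ on a set of outer measure at most $C/t$. ∎

## 3. Main results

THEOREM 3.1. *Let $K$ satisfy (2.3), (2.4) and (2.5). The following statements are equivalent.*

(a) *$K$ satisfies the maximum principle.*

(b) *$K$ differentiates every probability measure on $R^d$.*

(c) *For every distribution with $E|Y|<\infty$ and every sequence satisfying (2.1) and (2.2), $\hat m(x)\to m(x)$ in probability for almost all $(\mu)$ $x$.*

(d) *For some sequence satisfying (2.1), (2.2) and $h(n+1)/h(n)\to1$, this convergence holds whenever $X$ is bounded and $Y=I_B(X)$ for a Borel set $B$.*

*The implications (a)⇒(b)⇒(c)⇒(d) do not require (2.5).*

A kernel with property (c) will be called *universal*. The failure described by the theorem is severe. Suppose that (a) fails, and take, for example, $h(n)=n^{-1/(d+4)}$. The proof gives a set $B$ of arbitrarily small probability such that, for $Y=I_B(X)$ and almost all $x\notin B$,

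$$m(x)=0\qquad\text{and}\qquad\limsup_n\hat m(x)=1\quad\text{almost surely}.$$

Both directions of Theorem 3.1 come from the following exact duality.

THEOREM 3.2. *Let $\Omega$ be a complete separable metric space and assume (2.6). For all finite measures $\mu,\nu$ and all $t>0$,*

$$\mu\{x:\ k_h\nu(x)>t\,k_h\mu(x)\text{ for some }h>0\}\le\beta\,\nu(\Omega)/t.\tag{3.1}$$

*No smaller constant is possible, even if $\mu$ has finite support and $\nu$ is a point mass.*

The maximum principle also yields stronger modes of convergence.

THEOREM 3.3. *Assume (2.1), (2.3), (2.4) and $\beta<\infty$.*

(i) *Let $E|Y|^p<\infty$, $p\ge1$. If $K$ has compact support and (2.2) holds, or if $nh^d/\log n\to\infty$, then $E|\hat m(x)-m(x)|^p\to0$ for almost all $(\mu)$ $x$.*

(ii) *If $Y$ is bounded and $nh^d/\log n\to\infty$, then $\hat m(x)\to m(x)$ almost surely for almost all $(\mu)$ $x$.*

Convergence in the mean implies convergence in probability. Thus a compactly supported kernel satisfying (2.3) and (2.5) obeys Devroye's theorem if and only if $\beta<\infty$.

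We next give tests for the maximum principle. The first one restricts only the increase of $K$ in directions leading away from the origin.

THEOREM 3.4. *Assume (2.3) and $K\le C\Phi$. Let $\omega\ge0$ be nondecreasing with $\int_0^1\omega(t)\,dt/t<\infty$, and let $0<\gamma\le1$. Suppose that*

$$K(u)\le CK(u-v)+\omega(\|v\|)\Phi(u)\tag{3.2}$$

*whenever $0<\|v\|\le\min(\gamma,\|u\|)$ and $\big\|v/\|v\|-u/\|u\|\big\|\le\gamma$. Then $\beta<\infty$, and so $K$ is universal.*

THEOREM 3.5. *Let $K$ satisfy (2.3) and have compact support. Then $\beta=\infty$ if one of the following holds for some $u\ne0$.*

(i) *$K(u)>0$, and $K(tu)\to0$ as $t\uparrow1$.*

(ii) *For some $\delta>0$, the function $t\mapsto K(tu)$ vanishes on $[1-\delta,1]$ and is nondecreasing on $[1,1+\delta]$, and $\int_0^\delta K((1+t)u)\,dt/t=\infty$.*

The theorems are proved in Section 4. Here we draw some consequences.

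COROLLARY 3.1. *Let $\omega\not\equiv0$ be a concave modulus of continuity. Consider the nonnegative compactly supported kernels with $K(0)>0$ and $|K(u)-K(v)|=O(\omega(\|u-v\|))$. They are all universal if and only if*

$$\int_0^1\omega(t)\,dt/t<\infty.$$

Indeed, these kernels satisfy (3.2) with a multiple of $\omega$. If the integral diverges, Theorem 3.5(ii) applies at $\|u\|=2$ to

$$K(u)=(1-\|u\|)_++\omega\big((1-|\,\|u\|-3\,|)_+\big).$$

COROLLARY 3.2. *Let $K(u)=H(\|u\|)$, where $H\ge0$ has compact support and $H(0)=H(0+)>0$. Suppose that $H$ has finitely many jumps, is Hölder continuous between them, and takes the larger one-sided limit at each jump. Then $K$ is universal if and only if there is no $a>0$ with $H(a-)=0<H(a)$.*

Necessity follows from Theorems 3.5(i) and 3.1. For sufficiency, note that

$$0<\|v\|\le\|u\|,\quad\big\|v/\|v\|-u/\|u\|\big\|\le1\quad\Longrightarrow\quad\|u-v\|\le\|u\|.\tag{3.3}$$

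If the interval $[\|u-v\|,\|u\|]$ contains no jump, Hölder continuity gives (3.2). If it contains a jump $a$, then $H(a-)>0$. For small $\gamma$ we have $K(u-v)\ge H(a-)/2$, and (3.2) holds again.

*Remark 1.* Theorem 3.4 covers every nonnegative $C^1$ kernel with $K(0)>0$ and $K+\|\operatorname{grad}K\|\le C\Phi$. Examples outside (1.2) are the Fejér kernel $\prod_j(\sin u^{(j)}/u^{(j)})^2$ and, for $d\ge2$, the product Cauchy kernel. On the other hand, the indicator of $\{\|u\|\le1\}\cup\{2\le\|u\|\le3\}$ is not universal.

*Remark 2.* We comment on the assumptions of Theorem 3.1.

Condition (2.3) is no restriction for continuous real kernels vanishing at infinity. If such a kernel is universal, then $K$ or $-K$ satisfies (2.3). This is proved in Section 4.

For radial kernels, the first alternative in (2.4) follows from (b). To see this, let $\mu$ be an equal mixture of a point mass at $0$ and the uniform law on a ball $U$ of diameter $1$ at distance $1$ from $0$. For $x\in U$ we have $\int_UK((x-y)/h)\,dy\le h^dV(\|x\|/h)$. Hence $T_hI_{\{0\}}(x)\to0$ forces $K(x/h)=o(h^dV(\|x\|/h))$. For other kernels we do not claim that (2.4) is necessary.

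Condition (2.5) cannot simply be dropped. Let $K$ be the indicator of $[-3,3]$ with the points $2(1-4^{-k})$, $k\ge1$, removed. The choice $x_i=2\cdot4^{-i}$, $h_i=4^{-i}$, $c_i=1$ shows that $\beta=\infty$. Yet (b) holds. At atoms it is evident. At almost all other points the windows lose only atoms, which are negligible by Besicovitch's differentiation theorem.

We also obtain a central limit theorem. Write $\sigma^2(x)=\operatorname{var}\{Y\mid X=x\}$.

COROLLARY 3.3. *Let $K$ be as in Theorem 3.4. If (2.1) and (2.2) hold and $EY^2<\infty$, then for almost all $(\mu)$ $x$,*

$$\frac{n^{1/2}EK_1}{(EK_1^2)^{1/2}}\big(\hat m(x)-T_hm(x)\big)\to N(0,\sigma^2(x))\quad\text{in distribution}.$$

The corresponding result of Pawlak (1991) requires Devroye's kernels. Schafgans and Zinde-Walsh (2026), who allow dependent data, assume a Hölder regression function. They also assume a doubling condition on $\mu$ when the kernel vanishes at the edge of its support.

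Our last theorem concerns general covariate spaces.

THEOREM 3.6. *Let $\Omega$ be a complete separable metric space and $k_h(x,y)=H(\varrho(x,y)/h)$. Assume (2.1) and $E|Y|<\infty$.*

(i) *Suppose that, for all $t\ge1$ and $h>0$, each ball of radius $th$ can be covered by $Ct^\alpha$ balls of radius $h$. Let $H\ge0$ be Lipschitz, with $H(0)>0$ and $H(t)+|H'(t)|\le Ce^{-t}$ almost everywhere. Then the kernel differentiates every $\mu$. If $nh^{\alpha'}\to\infty$ for some $\alpha'>\alpha$, then $\hat m(x)\to m(x)$ in probability a.e. $(\mu)$.*

(ii) *Let $H(t)=(1+t)^{-\alpha}$, $\alpha>0$, with no further assumption on $\Omega$. The kernel differentiates $\mu$ if and only if*

$$\int\varrho(x,y)^{-\alpha}\,\mu(dy)=\infty\qquad\text{for almost all }(\mu)\ x.\tag{3.4}$$

*This holds whenever $\mu$ is carried by a set of Hausdorff dimension less than $\alpha$. Under (3.4) and $\inf_nnh^\alpha>0$, $\hat m(x)\to m(x)$ in probability a.e. $(\mu)$.*

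(iii) *If $\Omega$ is an infinite-dimensional Hilbert space, no bounded continuous $H\ge0$ with $H(0)>0$ gives a kernel which differentiates every $\mu$.*

The window kernel behaves differently. Preiss (1983) characterized the complete separable spaces in which ball averages differentiate every measure. The Heisenberg group with its Carnot–Carathéodory distance is not among them (see Le Donne and Rigot (2019)). By (i), the triangular, Epanechnikov and Gaussian kernels do differentiate every measure on that group. For the failure of the window rule in infinite dimension, see Abraham *et al.* (2006).

Several ideas used below have earlier sources. Maximum principles with a constant, and their proof by nearest points and cones, go back to Ugaheri (1950). Lemma 2.1 and its use for equilibrium and balayage belong to the potential theory of nonsymmetric kernels (Choquet and Deny (1956), Kishi (1963)). Quinn and Verbitsky (2018) derive weak-type bounds for potential operators from such principles. For ball averages, Aldaz (2021) identified the best constant in the maximal inequality with the Besicovitch constant of the space, and Theorem 3.2 is a counterpart for general weights. Windows which are star-shaped about a ball can be treated by the covering theorem of Morse (1947). The assembly of finite configurations into one counterexample is in the spirit of Preiss (1983).

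## 4. Proofs

PROOF OF THEOREM 3.2. To prove (3.1), we may assume that $\beta<\infty$. Fix $\eta>0$ and let

$$G=\{x:\ k_h\nu(x)>t\,k_h\mu(x)+\eta\text{ for some }h>0\}.$$

This is the projection of a Borel set, so it is $\mu$-measurable. By von Neumann's selection theorem, after removing a null set we can choose a suitable $h=h(x)$ as a Borel function on $G$.

Suppose that $\mu(G)>0$. Draw $x_1,\ldots,x_N$ independently from $\mu(\cdot\mid G)$, and put $g_i(y)=k_{h(x_i)}(x_i,y)$. Given $x_i$, the variables $g_i(x_j)$, $j\ne i$, are independent and bounded by $k^*$, with mean at most $\int g_i\,d\mu/\mu(G)$. By Hoeffding's inequality and a union bound over $i$, for large $N$ there is a realization such that

$$\frac{t\mu(G)}N\sum_{j=1}^Ng_i(x_j)\le t\int g_i\,d\mu+\eta<\int g_i\,d\nu,\qquad i=1,\ldots,N.\tag{4.1}$$

Lemma 2.1 gives $c_i\ge0$ such that $F=\sum c_ig_i$ satisfies $F(x_j)\ge1$ for all $j$, with equality if $c_j>0$. Thus $F$ is a kernel sum equal to $1$ at its centers, and $F\le\beta$ everywhere. Multiplying (4.1) by $c_i$ and summing, we get

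$$t\mu(G)\le\int F\,d\nu\le\beta\nu(\Omega).$$

Letting $\eta\downarrow0$ proves (3.1).

Conversely, let $0<M<\beta$. Choose a kernel sum $F$, at most $1$ at its centers, and a point $z$ with $F(z)>M$. Lemma 2.1 gives $w_j\ge0$ such that

$$\sum_jw_jk_{h_i}(x_i,x_j)\ge k_{h_i}(x_i,z)\quad\text{for all }i,$$

with equality if $w_i>0$. Hence $\sum w_j\ge\sum w_jF(x_j)\ge F(z)$. The measure $w=\sum w_j\delta_{x_j}$ therefore satisfies

$$w(\Omega)>M,\qquad k_{h_i}w(x_i)=k_{h_i}(x_i,z)>0\quad\text{whenever }w_i>0.\tag{4.2}$$

Taking $\mu=w$, $\nu=\delta_z$ and $t\uparrow1$ shows that any constant valid in (3.1) is at least $M$. ∎

LEMMA 4.1. *Assume (2.6) and $\beta<\infty$. The kernel differentiates $\mu$ provided that, for almost all $(\mu)$ $x$ and all $\delta>0$,*

$$\frac1{k_h\mu(x)}\int_{\varrho(x,y)>\delta}k_h(x,y)\,\mu(dy)\to0\qquad\text{as }h\to0.\tag{4.3}$$

PROOF. By (4.3), $T_hg\to g$ a.e. for bounded continuous $g$. Hence, for $f\in L^1(\mu)$,

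$$\limsup_{h\to0}|T_hf-f|\le\sup_hT_h|f-g|+|f-g|\qquad\text{a.e. }(\mu).$$

By (3.1), the right side exceeds $2t$ on a set of measure at most $(\beta+1)\int|f-g|\,d\mu/t$. This can be made arbitrarily small by the choice of $g$. ∎

We shall use twice an elementary bound. For any grid of congruent cubes $Q$ of diameter $r/2$,

$$\sum_Q\sup\{\Phi(u):u\in Q,\ \|u\|\ge t\}\le C(1+t)^{-\kappa},\qquad t\ge0,\tag{4.4}$$

where an empty supremum is zero. Indeed, $\Phi$ varies by a bounded factor on each cube, and its integral over $\{\|u\|\ge t\}$ is $O((1+t)^{-\kappa})$.

PROOF OF THEOREM 3.1, SUFFICIENCY. Assume (a). We verify (4.3) for each fixed $\delta\in(0,1)$, which is enough by monotonicity in $\delta$.

Suppose that the first alternative in (2.4) holds. Then $V(2t)-V(t)=o(V(2t))$, so $V(2t)\le\frac32V(t)$ for large $t$. It follows that $V(t)/t^d\to0$, and that $V(t')/t'^d\le\frac32V(t)/t^d$ for large $t$ and all $t'\ge t$. Thus $K$ vanishes at infinity, and

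$$\sup_{\|u\|\ge\delta/h}K(u)=o(h^dV(1/h)).$$

Now apply (3.1) with $\nu$ equal to $\lambda$ restricted to an arbitrarily large ball. For almost all $x$ we obtain $c(x)>0$ such that $k_h\mu(x)\ge c(x)h^dV(1/h)$ for all $h$. This proves (4.3).

Suppose next that $K\le C\Phi$. Let $s=2^{-j}$, and let $Q(x)$ be the cube containing $x$ in a grid of cubes of diameter $rs/2$. For all $h\in(s/2,s]$, the ratio in (4.3) is at most

$$\frac C{\mu(Q(x))}\int_{\|x-y\|>\delta}\Phi\Big(\frac{x-y}s\Big)\mu(dy).$$

By Fubini's theorem and (4.4), the $\mu$-integral of this function is at most $C(1+2^j\delta)^{-\kappa}$. These bounds are summable in $j$, so (4.3) holds again.

Lemma 4.1 gives (b). By (2.8), $nk_h\mu(x)\ge bnh^dD_h(x)\to\infty$ a.e., so Lemma 2.2 shows that (b) implies (c). Clearly (c) implies (d). ∎

For necessity we need some finite configurations. For the moment, let $K$ be a bounded real Borel function on a separable Banach space. An *$(\varepsilon,q)$-configuration* consists of

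- distinct points $x_0=0,x_1,\ldots,x_N$ with positive probabilities $p_0,\ldots,p_N$ summing to $1$, where $p_0\le\varepsilon$;
- a set $J\subset\{1,\ldots,N\}$ with $\sum_{i\in J}p_i\ge q$;
- positive numbers $\eta$ and $h_i,a_i$, $i\in J$.

We require that, for $i\in J$ and all vectors $v_0,\ldots,v_N$ of norm at most $\eta$,

$$K\Big(\frac{x_i}{h_i}+v_0\Big)\ge a_i,\qquad\Big|\sum_{j=1}^Np_jK\Big(\frac{x_i-x_j}{h_i}+v_j\Big)\Big|\le\varepsilon p_0a_i.\tag{4.5}$$

Thus the light point $x_0$ dominates the average at each $x_i$, $i\in J$.

LEMMA 4.2. *Suppose that $K$ vanishes at infinity and that, for some $q>0$, there are $(\varepsilon,q)$-configurations for all small $\varepsilon$. Let $h(n)\to0$ and $h(n+1)/h(n)\to1$. For every $\varepsilon>0$ there are a compactly supported $\mu$ and a Borel set $B$ with $\mu(B)\le\varepsilon$ such that the following holds for $Y=I_B(X)$. For almost all $(\mu)$ $x$, $\hat m(x)\to1$ almost surely along a nonrandom subsequence depending on $x$. Along this subsequence $T_hI_B(x)\to1$ as well.*

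PROOF. We may assume that $\varepsilon$ is small. For $k\ge1$ take an $(\varepsilon_k,q)$-configuration, where $\varepsilon_k=\varepsilon2^{-k}$. Multiplying its points and bandwidths by a common factor, we place it in the unit ball. Let $\xi_k$ be independent random points with the laws of these configurations, and put

$$X=\sum_{k\ge1}s_k\xi_k,\qquad0<s_{k+1}\le s_k/2.$$

We call $\xi_k$ the $k$-th digit. Below, $x_i,p_i,h_i,a_i,\eta,J$ refer to the $k$-th configuration, and $\Delta_k$ is the least distance between its points. Let $\tau_k$ be $p_0\min_Ja_i$ times the least probability of a string of the first $k-1$ digits.

The $s_k$ are chosen successively. We require

$$4s_{k+1}\le s_k\min\big(\Delta_k/2,\ \eta\min_Jh_i/4\big).$$

Then two points whose digits first differ at place $k$ are at least $s_k\Delta_k/2$ apart. In particular, $X$ determines its digits.

For $i\in J$ let $n=n(k,i)$ be the first index with $h(n)\le s_kh_i$. As $s_k\to0$, we have $n\to\infty$ and $h(n)/(s_kh_i)\to1$. Given $s_1,\ldots,s_{k-1}$, we can therefore also take $s_k$ so small that the following hold for all $i\in J$ and all $x$ with $k$-th digit $x_i$.

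1. If $y$ has the same first $k-1$ digits as $x$ and has $k$-th digit $x_j$, then $(x-y)/h(n)$ is within $\eta$ of $(x_i-x_j)/h_i$.
2. If $y$ differs from $x$ in one of the first $k-1$ digits, then $|K((x-y)/h(n))|\le\varepsilon_k\tau_k$.
3. The index $n$ exceeds $(\sup|K|)^2/(\varepsilon_k^3\tau_k^2)$ and all indices used at earlier places.

Let $B$ be the set of points having some digit equal to $0$. Then $\mu(B)\le\sum\varepsilon_k=\varepsilon$.

Fix $x$ whose $k$-th digit is $x_i$ with $i\in J$, and take $n=n(k,i)$. Let $\pi$ be the probability of the first $k-1$ digits of $x$, and put $W=\pi p_0a_i\ge\tau_k$. On the event that $X$ shares these digits, condition on the digits after place $k$ and apply (4.5). Here $1-Y$ vanishes if $\xi_k=0$, and it has the same value for all other values of $\xi_k$. Off that event use property 2. We obtain

$$EK_1\ge(1-2\varepsilon_k)W,\qquad|E\{(1-Y_1)K_1\}|\le2\varepsilon_kW.\tag{4.6}$$

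By property 3 and Chebyshev's inequality, with probability at least $1-2\varepsilon_k$ both corresponding sample means are within $\varepsilon_kW$ of their expectations. In that case

$$|1-\hat m(x)|\le3\varepsilon_k/(1-3\varepsilon_k).$$

By the second Borel–Cantelli lemma, for almost every $x$ the index of the $k$-th digit belongs to $J$ for infinitely many $k$. For such $x$, (4.6) and the first Borel–Cantelli lemma give both conclusions. ∎

PROOF OF THEOREM 3.1, NECESSITY. Suppose that $\beta=\infty$, and let $0<\varepsilon<1/2$. Use (4.2) with $M=4/\varepsilon^2$. Translate $z$ to $0$, discard zero weights, and merge repeated centers, keeping one bandwidth for each. This gives distinct points $x_i$ and positive weights $w_i$ with

$$\sum_jw_j>4/\varepsilon^2,\qquad\sum_jw_jK\Big(\frac{x_i-x_j}{h_i}\Big)=K\Big(\frac{x_i}{h_i}\Big)=:2a_i>0.$$

By upper semicontinuity, the weighted kernel sums in this display stay below $4a_i$ under all sufficiently small changes of the arguments of $K$. By the second part of (2.5), we can move each $x_i$ arbitrarily little so that $x_i/h_i$ is an interior point of $\{K>a_i\}$. We can keep the points distinct and make them nonzero.

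Now add the point $0$ with weight $4/\varepsilon$, and normalize all weights. For small $\eta$ this is an $(\varepsilon,1/2)$-configuration with $J=\{1,\ldots,N\}$. Under either alternative in (2.4), $K$ vanishes at infinity. Lemma 4.2 applies, and since $m=0$ outside $B$, (d) fails. ∎

PROOF OF THE FIRST ASSERTION IN REMARK 2. A one-point distribution shows that a universal kernel has $K(0)\ne0$, say $K(0)>0$. Suppose that $K(u)<0$ for some $u$. Choose $x_1\ne0$ with $K(x_1)>0$, and put $x_2=x_1-u$, $h_1=1$, $a_1=K(x_1)/2$ and $J=\{1\}$. Let $p_0=\varepsilon$, and determine $p_1,p_2$ by $p_1K(0)+p_2K(u)=0$. By continuity, (4.5) holds for small $\eta$, while $p_1$ stays away from zero as $\varepsilon\to0$. Lemma 4.2 contradicts universality. Hence $K\ge0$, and (2.3) follows. ∎

PROOF OF THEOREM 3.3. (i) Let $0\le g\in L^1(\mu)$, $\nu(dy)=g(y)\mu(dy)$ and $Z=\sum_{j<n}K_j$. Chernoff's inequality gives $P\{Z<EZ/2\}\le\exp(-EZ/(8k^*))$. By symmetry and independence,

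$$E\frac{\sum g(X_i)K_i}{\sum K_i}=nE\frac{g(X_n)K_n}{K_n+Z}\le\frac{2n}{n-1}T_hg(x)+ne^{-cnh^dD_h(x)}\,\nu\{y:k_h(x,y)>0\}.$$

If $nh^d/\log n\to\infty$, the last term tends to zero a.e. by (2.8). Suppose instead that $K$ is supported in $S_{0,R}$, and put $a=nh^d$, $D=D_h(x)$. By Lemma 2.3 and (2.8), the last term is at most

$$C(x)\,a(1+D)^2e^{-caD}\le C'(x)\,a^{-1}(aD)^2e^{-caD}\to0.$$

In both cases Theorem 3.1 gives

$$\limsup_nE\frac{\sum g(X_i)K_i}{\sum K_i}\le2g(x)\qquad\text{a.e. }(\mu).\tag{4.7}$$

Split $Y=Y'+Y''$ as in Lemma 2.2, and correspondingly $\hat m=\hat m'+\hat m''$. The estimate $\hat m'(x)$ is bounded and converges in probability to $E\{Y'\mid X=x\}$, so it converges in $L^p$. Jensen's inequality and (4.7) give

$$\limsup_nE|\hat m''(x)|^p\le2E\{|Y''|^p\mid X=x\}.$$

The right side tends to zero a.e. as the truncation level increases. This proves (i).

(ii) By Bernstein's inequality, each of $\sum K_i/(nEK_1)$ and $\sum Y_iK_i/(nEK_1)$ deviates from its mean by more than $t$ with probability at most $2\exp(-c(t)nEK_1)$. This is summable a.e. by (2.8). The means are $1$ and $T_hm(x)$, and the latter tends to $m(x)$. ∎

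PROOF OF THEOREM 3.4. Let $F$ be a kernel sum which is at most $1$ at its centers. By translation it suffices to bound $F(0)$, and we may assume that $0$ is not a center.

Let $s$ be an integer power of $2$, and consider the terms with $s/2<h_i\le s$. Those whose centers lie in one cube of diameter $rs/2$ have total coefficient at most $1/b$. This follows by evaluating $F$ at one of these centers. Since $\Phi(x_i/h_i)\le\Phi(x_i/s)$, (4.4) gives

$$\sum_{i:\ s/2<h_i\le s,\ \|x_i\|\ge\ell}c_i\Phi(x_i/h_i)\le C(1+\ell/s)^{-\kappa},\qquad\ell\ge0.\tag{4.8}$$

Partition the unit sphere into finitely many sets of diameter at most $\gamma$, and group the centers by their directions. The number of groups does not depend on $F$. In a given group let $x_j$ have the least norm, say $\ell>0$.

For the terms of this group with $h_i\ge\ell/\gamma$, apply (3.2) with $u=x_i/h_i$ and $v=x_j/h_i$. By (4.8), their contribution to $F(0)$ is at most

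$$CF(x_j)+C\sum_{s\ge\ell/\gamma}\omega(\min(\gamma,2\ell/s)).$$

By $K\le C\Phi$ and (4.8), the other terms of the group contribute at most

$$C\sum_{s<2\ell/\gamma}(1+\ell/s)^{-\kappa}.$$

Both sums run over powers of $2$. The first is bounded uniformly in $\ell$ by the integral condition on $\omega$, and the second by a geometric series. Since $F(x_j)\le1$, we conclude that $F(0)\le C$. ∎

PROOF OF THEOREM 3.5. Take all $c_i=1$.

(i) Put $x_i=h_iu$ for $1\le i\le N$, so that $(x_i-x_j)/h_i=(1-h_j/h_i)u$. Choose the ratios $h_{i+1}/h_i$ so small that $K$ at this point is at most $2^{-i}$ for $j>i$, and is zero for $j<i$. Then $F(x_j)\le K(0)+1$ for every $j$, whereas $F(0)=NK(u)$.

(ii) Fix a small $\theta>0$. For $1\le i<N$ put $x_i=\theta^iu$ and $h_i=\theta^i-\theta^N$. Then $(x_i-x_j)/h_i=tu$, where $1-\theta\le t\le1$ if $j>i$, and $|t|\ge\theta^{-1}-1$ if $j<i$. In both cases $K(tu)=0$, so $F(x_j)=K(0)$. On the other hand,

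$$F(0)=\sum_{k=1}^{N-1}K\Big(\frac u{1-\theta^k}\Big)\ge\sum_{k=1}^{N-1}K((1+\theta^k)u).$$

This tends to infinity with $N$, by monotonicity and the divergence of the integral. ∎

PROOF OF COROLLARY 3.3. Squaring (3.2) shows that $K^2$ also satisfies the assumptions of Theorem 3.4. Hence both $K$ and $K^2$ differentiate $\mu$. The variables $Z_i=(Y_i-T_hm(x))K_i$ are centered, and expanding the square gives $EZ_1^2/EK_1^2\to\sigma^2(x)$ a.e.

By (2.8), $nEK_1^2\to\infty$. Fix $t>0$ and an integer $M>|m(x)|$. For large $n$, the inequality $Z_1^2>tnEK_1^2$ implies $|Y_1|>M$ and $Z_1^2\le4Y_1^2K_1^2$. Therefore

$$\limsup_n\frac{E\{Z_1^2I_{\{Z_1^2>tnEK_1^2\}}\}}{EK_1^2}\le4E\{Y^2I_{\{|Y|>M\}}\mid X=x\}.$$

Letting $M\to\infty$ verifies Lindeberg's condition. Since $\sum K_i/(nEK_1)\to1$ in probability, the result follows. ∎

PROOF OF THEOREM 3.6. Let $F$ be a kernel sum which is at most $1$ at its centers, and let $z$ not be a center. Let $x_j$ be a center nearest to $z$, and put $\ell=\varrho(x_j,z)$ and $t_i=\varrho(x_i,z)/h_i$.

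(i) Condition (2.6) holds because $H$ is bounded and continuous with $H(0)>0$. Consider the terms with $s/2<h_i\le s$. Those with centers in one ball of radius $rs/4$ have total coefficient at most $1/b$. By the covering assumption, those with centers in $S_{z,ts}$, $t\ge1$, have total coefficient at most $Ct^\alpha$. Summing over annuli gives

$$\sum_{i:\ s/2<h_i\le s}c_ie^{-t_i}\le C(1+\ell/s)^{-1}.$$

If $h_i\ge\ell$, then $H(t_i)\le k_{h_i}(x_i,x_j)+C(\ell/h_i)e^{-t_i}$. For the other terms use $H(t_i)\le Ce^{-t_i}$. With $s$ running over powers of $2$, we obtain

$$F(z)\le1+C\sum_{s\ge\ell}\ell/s+C\sum_{s<2\ell}s/\ell\le C.$$

Thus $\beta<\infty$.

Let $\alpha'>\alpha$. A fixed ball is covered by $C2^{k\alpha}$ balls of radius $2^{-k-1}$. Those of mass less than $2^{-k\alpha'}$ have total mass at most $C2^{-k(\alpha'-\alpha)}$. By the Borel–Cantelli lemma, for almost all $x$ we have $k_h\mu(x)\ge ch^{\alpha'}$ when $h$ is small. The integral in (4.3) is at most $Ce^{-\delta/h}$. Lemmas 4.1 and 2.2 now apply.

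(ii) Since $\varrho(x_i,x_j)\le2\varrho(x_i,z)$, we have $F(z)\le2^\alpha F(x_j)$. Hence $\beta\le2^\alpha$. Let $U(x)$ be the integral in (3.4). As $h\downarrow0$,

$$h^{-\alpha}k_h\mu(x)=\int(h+\varrho(x,y))^{-\alpha}\mu(dy)\uparrow U(x),$$

and the part of this integral with $\varrho(x,y)>\delta$ is at most $\delta^{-\alpha}$. So (3.4) implies (4.3). It also implies $nk_h\mu(x)\to\infty$ when $\inf nh^\alpha>0$. Lemmas 4.1 and 2.2 give differentiation and consistency.

Conversely, suppose that $U<\infty$ on a set of positive measure. A point of this set is not an atom, so it belongs to some member $B$ of a countable base with $\mu(B)<1$. At that point

$$T_hI_B(x)\to\frac1{U(x)}\int_B\varrho(x,y)^{-\alpha}\mu(dy)<1.$$

By countability, differentiation fails for one such $B$ on a set of positive measure.

In this situation, moreover, every Borel set carrying $\mu$ contains a set $G$ of positive measure on which $U\le M$ for some $M$. For $x\in G$ we have $\mu(S_{x,t})\le Mt^\alpha$. Every countable cover of $G$ by sets $G_i$ therefore satisfies $\sum(\operatorname{diam}G_i)^\alpha\ge\mu(G)/M$. Thus $G$ has Hausdorff dimension at least $\alpha$, which proves the assertion about dimension.

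(iii) If $H$ does not vanish at infinity, differentiation fails for a measure with two atoms. Suppose that it does vanish at infinity. If $\beta=\infty$, the necessity proof of Theorem 3.1 and Lemma 4.2 apply without change and give a counterexample.

If $\beta<\infty$, use the centers $te_1,\ldots,te_N$, where the $e_i$ are orthonormal, with $c_i=h_i=1$. Then (2.7) at $z=0$ gives

$$NH(t)\le\beta\{H(0)+(N-1)H(\sqrt2\,t)\}.$$

Hence $H(t)\le\beta H(\sqrt2\,t)$ for all $t$. Choose $d$ with $2^{d/2}\ge2\beta$, and let $\mu$ be uniform on the ball $S_{0,4}$ of a $d$-dimensional subspace. For $x$ in this subspace with $\|x\|\le1$, a change of variables gives

$$\int_{S_{x,2\sqrt2}}k_h(x,y)\,\mu(dy)\ge2\int_{S_{x,2}}k_h(x,y)\,\mu(dy).$$

Since $S_{0,1}\subset S_{x,2}$, we have $T_hI_{S_{0,1}}(x)\le1/2$ for all $h$ and all such $x$. Differentiation fails again. ∎
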